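# Weighted $n$-$\ell_1$ Minimization Is Nearly Optimal Among Matrix-Independent Convex Regularizers for Independent Entries of Subexponential Dynamic Range

Claude

*Autonomous unpublished manuscript*

**Abstract.** In compressed sensing with $J$ side information signals, the known measurement bound for weighted $n$-$\ell_1$ minimization uses weights computed from the unknown source. We determine how few Gaussian measurements a convex regularizer can need when it is chosen without seeing the source or the matrix. We assume that the entries are independent given the side information, and that each either equals a side information value or is drawn from a density. We define an explicit number $m^\star$, a sum of $n$ small isotonic problems. Weighted $n$-$\ell_1$ minimization, with suitable weights and a linear term, has mean threshold (expected statistical dimension) at most $m^\star+1$. For fixed $J$ and dynamic range $\rho$, every convex regularizer, separable or not, has mean threshold at least $m^\star-O(\log^2 n\,\log(n\rho))$. The dependence on $\rho$ is necessary: we construct sources on which a nonseparable regularizer saves $\Omega(\min\{n,\log\rho\})$ measurements. Thus weighted $n$-$\ell_1$ minimization is optimal up to $o(n)$ for all such sources exactly when $\log\rho=o(n)$. The lower bound also covers weights supplied by an oracle. For fixed $J$ and $\rho$, the oracle must reveal $\Omega(n)$ bits about the source to save $\Omega(n)$ measurements.

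## I. Introduction

Compressed sensing (CS) recovers a structured signal from few linear measurements by minimizing a convex regularizer. For Gaussian matrices, the number of measurements is governed by the descent cone of the regularizer at the signal [2], [3]. Prior knowledge can be used to shrink this cone. Modified-CS [4] uses a support estimate, weighted $\ell_1$ minimization [5] uses support probabilities, and $\ell_1$-$\ell_1$ minimization [6] uses one similar signal. Luong, Seiler, Kaup, Forchhammer and Deligiannis [1] treated several similar signals by weighted $n$-$\ell_1$ minimization. They proposed the reweighting algorithm RAMSI and derived a measurement bound.

Several studies optimize the parameters of a given family of regularizers. The works in [7], [8] choose the weights of the $\ell_1$ norm. For finite alphabets, the study in [9] analyzes box constraints, and the study in [10] tunes the slopes of a sum of absolute values through the state evolution of a message passing algorithm. Our scalar problem (4) is of the same kind as the one in [10]. These results do not exclude a better regularizer outside the family.

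The closest lower bound is due to Celentano and Montanari [11]. It is asymptotic, concerns a fixed scalar prior and penalties satisfying a bounded-width condition, and is expressed through an infimum over $n$-dimensional proximal denoisers. Celentano [12] showed that permutation-invariant penalties are approximately separable in denoising. Tan, Yang and Rush [13] recently studied when convex penalties match Bayes-optimal message passing for rotationally invariant designs. Alternatively, the work in [14] compares regularizers through uniform recovery criteria.

### A. Motivation

The bound in [1] is of order $p\log(n/p)$, where $p$ counts the entries at which the source agrees with no side information signal. It is evaluated at weights computed from the source, which indicate the signal that is correct at each entry. A decoder does not have these weights. This raises three questions:

- How many measurements are needed with the best weights that the decoder can choose in advance?
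- Can another convex regularizer, possibly coupling all the entries, do better?
- How much must an oracle reveal for the bound in [1] to be attained?

Side information gives every entry its own law and its own scale, so there is no permutation symmetry to exploit. The scales turn out to decide the second question.

### B. Contributions

We consider Gaussian matrices, entries that are independent given the side information, and regularizers that do not depend on the matrix.

Firstly, we prove a lower bound for all convex regularizers (Theorem IV.2). It holds for every $n\ge2$ and needs no symmetry, growth or width condition. For fixed $J$ and polynomial dynamic range, weighted $n$-$\ell_1$ minimization with a linear term matches it to within an additive $O(\log^3 n)$ in the mean threshold.

Secondly, we show that this optimality fails for exponential dynamic range. For discrete sources, we identify the exact limit that convex regularizers approach as the scales of the entries separate (Theorem IV.4). For equiprobable two-valued entries, the best mean threshold falls from about $n/2$ to about $n/4$.

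Thirdly, the lower bound allows the regularizer to depend on $B$ nats of information about the source. For fixed $J$ and polynomial dynamic range, this saves at most $O(B\log^2 n)$ further measurements.

### C. Outline

Section II gives the background. Section III states the model and constructs the weights. Section IV presents the bounds and compares them with [1], and Section V concludes. The proofs are in the appendices.

## II. Background

### A. Sparse Signal Recovery

Let $x\in\mathbb R^n$, $n\ge2$, and let $\Phi\in\mathbb R^{m\times n}$ have i.i.d. standard Gaussian entries. A *regularizer* is a lower semicontinuous convex function $g:\mathbb R^n\to\mathbb R\cup\{\infty\}$ that is almost surely finite at the source. It *recovers* $x$ if $x$ is the unique solution of

$$\min_u g(u)\quad\text{subject to}\quad \Phi u=\Phi x .$$

Given side information $z_1,\dots,z_J\in\mathbb R^n$, with $J\ge1$ and $z_0=0$, we consider

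$$g(u)=\sum_{j=0}^J\sum_{i=1}^n w_{ji}|u_i-z_{ji}|+\langle\kappa,u\rangle,\qquad w_{ji}\ge0. \tag{1}$$

The objective in [1] has this form with $\kappa=0$. Its weights sum to one at each index and are proportional to $(|x_i-z_{ji}|+\epsilon_0)^{-1}$ for a small $\epsilon_0$. The simplest form of the resulting bound [1, Sec. IV] is

$$m\ge 2p\log\frac np+\frac75p+1. \tag{2}$$

We do not normalize the weights.

### B. Background on Measurement Bounds

Throughout, $\xi$ is a standard Gaussian vector or scalar independent of the source, $\|\cdot\|$ is the Euclidean norm, and $C$ denotes absolute constants. Logarithms are natural unless a base is shown.

The descent cone $\mathcal D(g,x)$ is the cone generated by $\{u-x:g(u)\le g(x)\}$. The statistical dimension of a convex cone $\mathcal K$ is $\delta(\mathcal K)=\mathbb E\|\Pi_{\mathcal K}\xi\|^2$, where $\Pi_{\mathcal K}$ is the projection onto the closure of $\mathcal K$. For every $v$ in the closure of $\mathcal D(g,x)$ and every $s\in\partial g(x)$, Moreau's decomposition gives

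$$2\langle\xi,v\rangle-\|v\|^2\ \le\ \|\Pi_{\mathcal D(g,x)}\xi\|^2\ \le\ \|\xi-s\|^2. \tag{3}$$

**Proposition II.1** ([3, Theorem II]). *Fix $g$, $x$ and $a>0$, and put $\delta=\delta(\mathcal D(g,x))$. If $m\le\delta-a\sqrt n$, recovery has probability at most $4e^{-a^2/8}$. If $m\ge\delta+a\sqrt n$, it has probability at least $1-4e^{-a^2/8}$.*

For a random source, we therefore call $m(g)=\mathbb E\,\delta(\mathcal D(g,x))$ the *mean threshold* of $g$.

## III. Recovery With Multiple Side Information

### A. Problem Statement

The side information is fixed. The decoder knows it and knows the law of the source.

**Assumption III.1.** The entries $x_i$ are independent of each other and of $\Phi$. The law $\mu_i$ of $x_i$ consists of point masses at $z_{0i},\dots,z_{Ji}$ and a part with density $f_i$. Any of these parts may vanish.

Fix an index $i$ and omit it from the notation. Let $\zeta_1<\dots<\zeta_k$ be the distinct values among $z_{0i},\dots,z_{Ji}$, and put $\zeta_0=-\infty$ and $\zeta_{k+1}=\infty$. Define

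$$\pi_l=\mu(\{\zeta_l\}),\qquad q_l=\mu\big((\zeta_l,\zeta_{l+1})\big),$$

with $\pi_0=\pi_{k+1}=0$. We write $K=J+2$, so there are at most $K$ gaps $(\zeta_l,\zeta_{l+1})$.

### B. The Proposed Weights

Let $\mathcal A(t)=\mathbb E(\xi-t)_+^2$. For slopes $t_0\le\dots\le t_k$, define

$$\Psi_i(t)=\sum_{l=0}^k\Big[\pi_l\mathcal A(t_l)+\pi_{l+1}\mathcal A(-t_l)+q_l(1+t_l^2)\Big], \tag{4}$$

and set

$$\psi_i=\inf_{t_0\le\dots\le t_k}\Psi_i(t),\qquad m^\star=\sum_{i=1}^n\psi_i .$$

Since $\Psi_i(0)=1$, we have $m^\star\le n$.

To obtain the weights, minimize $\Psi_i$ over ordered slopes in $[-\sqrt{2\log n},\sqrt{2\log n}]$. This is a separable convex problem with chain constraints, which the pool-adjacent-violators algorithm solves [15]. Give the value $\zeta_l$ the weight $(t_l-t_{l-1})/2$, and put $\kappa_i=(t_0+t_k)/2$. Let $g^\star$ be the resulting function (1). Its weights depend only on the order of the side information values and on the probabilities $\pi_l,q_l$.

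**Proposition III.2.** *Under Assumption III.1, $m(g^\star)\le m^\star+1$. If $m\ge m^\star+\lambda$ with $\lambda>0$, then $g^\star$ fails to recover $x$ with probability at most $C\sqrt{n\log n}/\lambda$.*

*Proof.* See Appendix A.

## IV. Measurement Bounds for Convex Regularizers

### A. Derived Measurement Bound

#### 1) Signal Traits

We measure the spread of the scales in the source by one parameter.

**Assumption IV.1** (dynamic range at most $\rho$, where $\rho\ge1$). There is $R>0$ such that, for every $i$, we have $\operatorname{Var}x_i\le R^2$ and $f_i\le\rho/R$, and distinct side information values at index $i$ differ by at least $R/\rho$.

An *oracle* supplies a countably valued random variable $V$, with $(x,V)$ independent of $\Phi$. The decoder then uses a regularizer $g_V$. The case without an oracle is that of constant $V$.

#### 2) The Measurement Bound

**Theorem IV.2** (lower bound for all convex regularizers). *Let Assumptions III.1 and IV.1 hold, and let the mutual information satisfy $I(x;V)\le B$. For $0<\varepsilon\le1/2$, put*

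$$\ell=\log(K/\varepsilon),\qquad \Delta=\varepsilon n+C\,\ell\,(B+\ell)(\ell+\log\rho).$$

*Then every family of regularizers $g_V$ satisfies*

$$\mathbb E\,\delta(\mathcal D(g_V,x))\ \ge\ m^\star-\Delta. \tag{5}$$

*If $m\le m^\star-\lambda$ with $\lambda>0$, then $g_V$ recovers $x$ with probability at most $C\sqrt{n\Delta}/\lambda$.*

*Proof.* See Appendix B.

Taking $B=0$ and $\varepsilon=1/n$ gives the following.

**Corollary IV.3.** *Under Assumptions III.1 and IV.1,*

$$m^\star-C\log^2(Kn)\log(Kn\rho)\ \le\ \inf_g m(g)\ \le\ m(g^\star)\ \le\ m^\star+1 .$$

The proof of Theorem IV.2 reads the optimality conditions of (4) as a pairing of source values that move up with source values that move down. The pairing places $x$ at a uniformly random vertex of a random box. Whatever the regularizer, the vertices ranked just below $x$ have a barycenter close to the center of the box, and this yields a descent direction. One box is needed for each dyadic scale.

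### B. Further Analysis and Comparison with Known Bounds

**Wide dynamic range.** The next result shows what happens when the entries live on well-separated scales. Put

$$m^\circ=\frac12\sum_{i=1}^n\Big(1-\max_u\mu_i(\{u\})\Big).$$

**Theorem IV.4.** *Let Assumption III.1 hold.*

*(a) Every regularizer satisfies $m(g)\ge m^\circ$.*

*(b) Suppose that all $f_i$ vanish, and let $0<\theta\le1/4$. Suppose that, for all $i<i'$, the diameter of the set of side information values at $i'$ is at most $\theta^{i'-i}$ times the distance between any two distinct such values at $i$. Then some regularizer satisfies*

$$m(g)\le\big(\sqrt{m^\circ}+3\theta\sqrt n\big)^2 .$$

**Corollary IV.5.** *Fix $J$. Let $G(n,\rho)$ be the supremum of $m^\star-\inf_g m(g)$ over all sources satisfying Assumptions III.1 and IV.1. Then*

$$0.14\min\{n,\log_{30}\rho\}\ \le\ G(n,\rho)\ \le\ C\log^2(Kn)\log(Kn\rho).$$

*Moreover, $G(n,\rho_n)=o(n)$ if and only if $\log\rho_n=o(n)$.*

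*Proof.* Both results are proved in Appendix C.

**Equally reliable side information.** Suppose that, at each index, the $J+1$ values are distinct and each has probability $(1-\gamma)/(J+1)$. Since $\mathcal A(t)+\mathcal A(-t)=1+t^2$, each of the $J$ interior terms of (4) is at least $(1-\gamma)/(J+1)+q_l$. Each outer term is at least $q_l$. Hence

$$m^\star\ge\frac{J+\gamma}{J+1}\,n. \tag{6}$$

Equality holds when each $f_i$ is supported between the extreme values: take the interior slopes equal to zero and send the outer ones to $\mp\infty$.

For example, let $J=3$ and $\gamma=0.01$. Then $p\approx0.01n$, and (2) is about $0.106n$. If $\log\rho=o(n)$, however, every regularizer chosen without an oracle has mean threshold at least $(0.7525-o(1))n$.

**The cost of the oracle.** Suppose that an oracle lowers the mean threshold to $m^\star-an$, with $0<a\le1$. Theorem IV.2 with $\varepsilon=a/2$ gives

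$$B\ \ge\ \frac{an}{2C\ell(\ell+\log\rho)}-\ell,\qquad \ell=\log\frac{2K}{a}.$$

In the example above with fixed $\rho$, any matrix-independent choice of weights that attains (2) must therefore carry $\Omega(n)$ nats about the source.

The linear dependence on $B$ in (5) is right up to the logarithmic factors. For $J=1$ and $\gamma=0$, revealing one entry costs one bit and saves half a measurement.

**Scope.** The weights computed during the iterations of RAMSI depend on $\Phi$, so Theorem IV.2 does not bound that algorithm. It concerns convex programs chosen independently of the matrix, which is the setting in which (2) was derived.

## V. Conclusion

For Gaussian measurements and independent entries with multiple side information, the best matrix-independent convex regularizer has mean threshold $m^\star$ up to an additive $O(\log^3n)$, provided that $J$ is fixed and the dynamic range is polynomial. Weighted $n$-$\ell_1$ minimization with a linear term attains this value. Without an oracle, a saving linear in $n$ requires exponential dynamic range, and such a saving does occur there. We have not determined whether the additive term can be made constant for bounded $\rho$.

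## Appendix A: Proof of Proposition III.2

For ordered slopes $t$, let $\omega$ be a continuous convex function with slope $t_l$ on $(\zeta_l,\zeta_{l+1})$. Then $\partial\omega=\{t_l\}$ on that gap, and $\partial\omega(\zeta_l)=[t_{l-1},t_l]$. Summing over gaps and atoms gives

$$\mathbb E\operatorname{dist}^2(\xi,\partial\omega(x_i))=\Psi_i(t). \tag{7}$$

The $i$th summand of $g^\star$ is such a function, say $\omega_i$. By (3),

$$\delta(\mathcal D(g^\star,x))\le\sum_iD_i,\qquad D_i=\mathbb E_\xi\operatorname{dist}^2(\xi,\partial\omega_i(x_i)).$$

Let $T_0=\sqrt{2\log n}$. Clipping ordered slopes to $[-T_0,T_0]$ preserves their order and increases (4) by at most $2\mathcal A(T_0)\le e^{-T_0^2/2}=1/n$. Hence $\mathbb ED_i\le\psi_i+1/n$, which proves the first claim.

The $D_i$ are independent, lie in $[0,1+T_0^2]$, and have means at most one. Their sum thus has variance at most $n(1+T_0^2)$, and

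$$\mathbb E\big(\delta(\mathcal D(g^\star,x))-m^\star\big)_+\le C\sqrt{n\log n}.$$

Apply Markov's inequality at level $\lambda/2$, and then Proposition II.1 with $a=\lambda/(2\sqrt n)$. Since $4e^{-a^2/8}\le C/a$, the second claim follows. ∎

## Appendix B: Proof of Theorem IV.2

A common rescaling of the entries changes neither $m^\star$ nor the attainable descent cones, so we take $R=1$. For a small absolute constant $c_0\le1$, set

$$\eta=(c_0\varepsilon/K)^4,\qquad T=\sqrt{2\log(1/\eta)}\ge1,\qquad \alpha=\eta/\rho,\qquad\beta=2/\sqrt\eta .$$

### 1) Pairing the states of one entry

Fix an index and omit it. Let $t$ minimize $\Psi(t)+\eta\sum_lt_l^2$ over all ordered slopes, and let $\omega$ be as in Appendix A.

A *state* is a pair $(x,\xi)\in\mathbb R^2$. States have law $\nu=\mu\otimes\mathcal N(0,1)$. Let $s(x,\xi)$ be the point of $\partial\omega(x)$ nearest to $\xi$, and put $h=\xi-s$. By (7), $\mathbb Eh^2\ge\psi$.

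**Lemma B.1.** *We have $|s|\le T$ and $\mathbb E[sh]\ge0$. Furthermore, there are a function $h^\circ$ of the state and a finite measure $\Gamma$ on ordered pairs of states such that:*

1. *For $\Gamma$-almost every pair $((x,\xi),(x',\xi'))$, we have $\alpha\le x'-x<\beta$ and $s(x,\xi)=s(x',\xi')$.*
2. *The first marginal of $\Gamma$ is $(h^\circ)_+\,\nu$, and the second is $(-h^\circ)_+\,\nu$.*
3. *$|h^\circ|\le2T$ and $\mathbb E(h-h^\circ)^2\le C\sqrt\eta\,KT^2$.*

*Proof.* **Optimality conditions.** Put $a(t)=\mathbb E(\xi-t)_+$. Then $\mathcal A'=-2a$ and $a(-t)-a(t)=t$. Half the derivative of the objective with respect to $t_l$ is therefore

$$(\pi_{l+1}+q_l)\,a(-t_l)-(\pi_l+q_l)\,a(t_l)+\eta t_l. \tag{8}$$

Consider a maximal run $t_{l_0}=\dots=t_{l_1}=\tau$. We call $[\zeta_{l_0},\zeta_{l_1+1}]$ its *piece*. For $x$ in the piece, define

$$F^+(x)=a(\tau)\,\mu([\zeta_{l_0},x)),\qquad F^-(x)=a(-\tau)\,\mu((\zeta_{l_0},x]),\qquad F=F^+-F^- .$$

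The sum of (8) over $l_0,\dots,l$ equals $\eta\tau(l-l_0+1)-F(\zeta_{l+1})$. It is feasible to lower an initial part of the run slightly, or to move the whole run in either direction. Hence

$$F(\zeta_{l+1})\ge\eta\tau(l-l_0+1)\quad(l_0\le l\le l_1),\qquad\text{with equality for }l=l_1. \tag{9}$$

The equality gives $\eta|\tau|\le a(|\tau|)\le e^{-\tau^2/2}$, so $|\tau|\le T$. Thus $|s|\le T$ and $a(\pm\tau)\le2T$.

Put $\chi=\eta KT$. On an open gap $(\zeta_l,\zeta_{l+1})$ of the piece, $F$ is monotone. Its limits at the two ends are $F(\zeta_l)+a(\tau)\pi_l$ and $F(\zeta_{l+1})+a(-\tau)\pi_{l+1}$. Together with (9) and $F(\zeta_{l_0})=0$, this gives

$$F\ge-\chi\quad\text{on the whole piece}. \tag{10}$$

**Up and down states.** The *up states* of the piece are those with $x\in[\zeta_{l_0},\zeta_{l_1+1})$ and $\xi>\tau$. The *down states* are those with $x\in(\zeta_{l_0},\zeta_{l_1+1}]$ and $\xi<\tau$. On both sets, $s=\tau$. Every state with $h\ne0$ is an up or down state of exactly one piece.

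Let $\sigma^+$ and $\sigma^-$ be the restrictions of $|h|\nu$ to the up and down states, with total masses $M^+$ and $M^-$. Then $F^+(x)$ is the $\sigma^+$-mass strictly to the left of $x$, and $F^-(x)$ is the $\sigma^-$-mass at or to the left of $x$. By (9),

$$M^+-M^-=\eta\tau(l_1-l_0+1)\in[-\chi,\chi].$$

Summing $\tau(M^+-M^-)$ over the pieces gives $\mathbb E[sh]=\eta\sum_lt_l^2\ge0$.

**The pairing.** For $0<u<M^--4\chi$, let $x$ be the quantile of the position under $\sigma^+$ at mass $u$. Let $x'$ be the quantile of the position under $\sigma^-$ at mass $u+4\chi$. Draw $\xi$ and $\xi'$ from the corresponding conditional laws, and integrate over $u$. This defines a measure on pairs whose marginals are dominated by $\sigma^+$ and $\sigma^-$. The unpaired mass is at most $9\chi$ per piece.

We have $F^+(x)\le u$ and $F^-(x')\ge u+4\chi$. By (10),

$$F^+(x')-F^+(x)\ge3\chi,\qquad F^-(x')-F^-(x)\ge3\chi .$$

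Consequently $x<x'$, and both $[x,x')$ and $(x,x']$ have $\mu$-mass at least $3\chi/(2T)>\eta$.

Now sum these measures over the pieces. In the sum, each of the two positions has marginal at most $2T\mu$. We discard three kinds of pairs.

- *Pairs with $x'-x<\alpha$.* The density gives mass at most $\rho\alpha=\eta$ to $[x,x']$, so both half-open intervals contain an atom. Atoms are more than $\alpha$ apart, so it is the same atom, and it lies strictly between $x$ and $x'$. Thus $x$ is a non-atom within distance $\alpha$ to the left of an atom. Such points have $\mu$-mass at most $K\eta$, and these pairs have mass at most $2TK\eta$.
- *Pairs with $x'-x\ge\beta$.* One position is at distance at least $\eta^{-1/2}$ from the mean of $\mu$. By Chebyshev's inequality, these pairs have mass at most $4T\eta$.
- *Pairs with $|\xi|>T$ or $|\xi'|>T$.* These have mass at most $\mathbb E[(|\xi|+T)\mathbf 1_{|\xi|>T}]\le2\eta$.

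Let $\Gamma$ be what remains, and define $h^\circ$ by property 2. This is possible because up states and down states are disjoint. Property 1 holds by construction.

The function $h^\circ$ lies between $0$ and $h$, and it vanishes when $|\xi|>T$. Hence $|h^\circ|\le2T$. The unpaired and discarded masses give $\mathbb E|h-h^\circ|\le C\eta K^2T$. Finally, by the Cauchy–Schwarz inequality,

$$\mathbb E(h-h^\circ)^2\le\big(\mathbb E|h-h^\circ|\cdot\mathbb E|h|^3\big)^{1/2}\le C\sqrt\eta\,KT^2 .\qquad∎$$

From now on, $x,\xi,s,h,h^\circ$ denote vectors, with Lemma B.1 applied at every index. The vector $\xi$ is independent of $(x,V)$. We write $\mathbb E_*$ and $\mathbb P_*$ for expectation and probability given $(x,\xi,V)$.

### 2) A random box at each scale

Let $\Lambda=\lceil\log_2(\beta/\alpha)\rceil$, and let $d_r=2^r\alpha$ for $0\le r<\Lambda$. Let $\Gamma_i^r$ be the restriction of $\Gamma_i$ to pairs with $d_r\le x_i'-x_i<2d_r$. Define $h_i^r$ from the marginals of $\Gamma_i^r$ as in property 2. Then

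$$\sum_rh^r=h^\circ,\qquad\sum_r|h_i^r|\le2T .$$

Fix $r$. At index $i$, take the measure

$$\frac{d_r}{2T(x_i'-x_i)}\,\Gamma_i^r$$

and add its image under exchange of the two states. The sum is symmetric, and its marginal is at most $|h_i^r|\nu_i/(2T)\le\nu_i$. Adding mass on the diagonal completes it to a symmetric probability measure with marginals $\nu_i$.

Using this coupling, draw $(x_i',\xi_i')$ given $(x_i,\xi_i)$, with fresh independent randomness for each $i$. We say that $i$ *moves* if $x_i'\ne x_i$, and we let $n_r$ count the moving indices. With $c=(x+x')/2$, the construction gives

$$\mathbb E_*[c-x]=\frac{d_r}{4T}\,h^r,\qquad\mathbb P_*(i\text{ moves at scale }r)\le\frac{|h_i^r|}{2T}. \tag{11}$$

In particular,

$$\sum_r\mathbb P_*(i\text{ moves at scale }r)\le1,\qquad\sum_r\mathbb En_r\le n. \tag{12}$$

Let $\mathcal B$ record, at every index, the unordered pair of states. By symmetry and independence, $x$ is uniform given $\mathcal B$ on the vertices of an $n_r$-dimensional box. This box has center $c$ and half-widths less than $d_r$. By property 1 of Lemma B.1, the vector $s$ is a function of $\mathcal B$.

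### 3) A descent direction in the box

Let $N=\lceil1/\eta\rceil$.

**Lemma B.2.** *There is a random vector $v^r\in\mathcal D(g_V,x)$, supported on the moving indices, such that $e^r=v^r-(c-x)$ satisfies*

$$\mathbb E\|e^r\|^2\le d_r^2\Big(2B+2\log N+\frac{\mathbb En_r}{N}\Big),\qquad|\mathbb E\langle s,v^r\rangle|\le\frac{2Td_r\,\mathbb En_r}{N}.$$

*Proof.* Let $H$ be the conditional distribution function of $g_V(x)$ given $(\mathcal B,V)$. Draw $U$ uniformly between $H(g_V(x)-)$ and $H(g_V(x))$, and put $Q=\lceil NU\rceil$. Then $Q$ is uniform on $\{1,\dots,N\}$ and independent of $(\mathcal B,V)$. Define

$$b_q=\mathbb E[x\mid\mathcal B,V,Q=q],\qquad v^r=\begin{cases}b_{Q-1}-x,&Q\ge2,\\0,&Q=1.\end{cases}$$

For $Q\ge2$, the point $b_{Q-1}$ is an average of vertices at which $g_V$ is at most $g_V(x)$. By convexity, $v^r\in\mathcal D(g_V,x)$. It is supported on the moving indices because $b_{Q-1}$ lies in the box.

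The conditional mean of $v^r$ telescopes:

$$\mathbb E[v^r\mid\mathcal B,V]=\frac1N\sum_{q=2}^N(b_{q-1}-b_q)=\frac{b_1-b_N}{N}.$$

Since $s$ is a function of $\mathcal B$ and $|s_i|\le T$, the second estimate follows.

For the first estimate, we use a standard argument that goes back to Marton [16]. If a law $P$ on the vertices of the box has mean $b$, then

$$\|b-c\|^2\le2d_r^2\,\mathrm{KL}(P\,\|\,\text{uniform}).$$

This follows from Pinsker's inequality in each coordinate and superadditivity of relative entropy with respect to a product measure. Averaging over $(\mathcal B,V,Q)$ gives

$$\mathbb E\|b_Q-c\|^2\le2d_r^2\,I(x;V,Q\mid\mathcal B)\le2d_r^2(B+\log N).$$

Here $I(x;V\mid\mathcal B)\le I(x;V)$, because $V$ and $\mathcal B$ are conditionally independent given $x$.

On $\{Q\ge2\}$ we have $e^r=b_{Q-1}-c$. As $Q$ is uniform given $(\mathcal B,V)$, this event contributes at most $\mathbb E\|b_Q-c\|^2$ to $\mathbb E\|e^r\|^2$. On $\{Q=1\}$ we have $e^r=x-c$, which contributes at most $d_r^2\,\mathbb En_r/N$. ∎

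### 4) Combining the scales

Define

$$\tilde h=\sum_r\frac{4T}{d_r}\,\mathbb E_*v^r .$$

This vector is a function of $(x,\xi,V)$ and lies in the closure of $\mathcal D(g_V,x)$. By (11),

$$\tilde h-h^\circ=4T\sum_r\mathbb E_*[e^r/d_r].$$

The entry $e_i^r$ vanishes unless $i$ moves at scale $r$. The Cauchy–Schwarz inequality and (12) therefore give

$$\Big(\sum_r\mathbb E_*[e_i^r/d_r]\Big)^2\le\sum_r\mathbb E_*\big[(e_i^r/d_r)^2\big].$$

By Lemma B.2 and (12),

$$\mathbb E\|\tilde h-h^\circ\|^2\le16T^2\big(2\Lambda(B+\log N)+\eta n\big),\qquad|\mathbb E\langle s,\tilde h\rangle|\le8T^2\eta n .$$

Combining these estimates with property 3 of Lemma B.1, we obtain

$$\mathbb E\|\tilde h-h\|^2+2|\mathbb E\langle s,\tilde h\rangle|\ \le\ C\sqrt\eta\,KT^2n+64T^2\Lambda(B+\log N)\ \le\ \Delta. \tag{13}$$

To see the last step, note that $T^2\le8\eta^{-1/4}$, so $\sqrt\eta\,KT^2\le8c_0\varepsilon$. Fix $c_0$ so that the first term is at most $\varepsilon n$. Then $T^2$ and $\log N$ are at most $C\ell$, and $\Lambda\le C(\ell+\log\rho)$. The same inequalities show that $1\le T^2\le\Delta$.

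Since $\xi=s+h$, the left inequality in (3) reads

$$\|\Pi_{\mathcal D(g_V,x)}\xi\|^2\ \ge\ \|h\|^2+2\langle s,\tilde h\rangle-\|\tilde h-h\|^2. \tag{14}$$

We have $\mathbb E\|h\|^2\ge m^\star$. Taking expectations in (14) and using (13) proves (5).

### 5) The probability of recovery

Define

$$S(x)=\mathbb E_\xi\big[\|h\|^2+2\langle s,h\rangle\big]=\sum_i\big(1-\mathbb E_\xi s_i^2\big),$$

where we used $h_i^2+2s_ih_i=\xi_i^2-s_i^2$. Lemma B.1 gives $\mathbb ES\ge m^\star\ge0$, and hence $\mathbb E\|s\|^2\le n$. The summands of $S$ are independent, so

$$\operatorname{Var}S\le\sum_i\mathbb Es_i^4\le T^2n .$$

In (14), write $\langle s,\tilde h\rangle=\langle s,h\rangle+\langle s,\tilde h-h\rangle$ and average over $\xi$. By (13) and the Cauchy–Schwarz inequality,

$$\mathbb E\big(m^\star-\delta(\mathcal D(g_V,x))\big)_+\le T\sqrt n+2\sqrt{n\Delta}+\Delta .$$

If $\Delta\le n$, the right side is at most $4\sqrt{n\Delta}$. If $\Delta>n$, the left side is at most $m^\star\le\sqrt{n\Delta}$. Apply Markov's inequality at level $\lambda/2$. Then apply Proposition II.1 conditionally on $(x,V)$, with $a=\lambda/(2\sqrt n)$. The probability of recovery is at most

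$$\frac{8\sqrt{n\Delta}}{\lambda}+4e^{-\lambda^2/(32n)}\le\frac{C\sqrt{n\Delta}}{\lambda}.\qquad∎$$

## Appendix C: Proofs of Theorem IV.4 and Corollary IV.5

*Proof of Theorem IV.4(a).* Fix $i$ and condition on the other entries. The restriction of $g$ to the resulting line has at most one strict minimizer. Unless $x_i$ is that point, $\mathcal D(g,x)$ contains the $i$th coordinate vector or its negative. By independence, this happens with probability at least $1-\max_u\mu_i(\{u\})$.

The descent cone is convex, so it contains the orthant generated by one such vector for each of these indices. An orthant of dimension $d$ has statistical dimension $d/2$, and the claim follows. ∎

*Proof of Theorem IV.4(b).* Let $o_i$ be a most likely value of $x_i$. Order the side information values at index $i$ by increasing distance from $o_i$, breaking ties arbitrarily. List all vectors of such values in lexicographic order as $x^{(1)},x^{(2)},\dots$, and let $P_k$ be the convex hull of the first $k$. Define the finite convex function

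$$g(u)=\sum_k\lambda_k\operatorname{dist}(u,P_k),\qquad\lambda_1=1,\qquad\lambda_k=\theta^{-1}\sum_{l<k}\lambda_l\quad(k\ge2).$$

Fix $x=x^{(k)}$, and let $\mathcal T$ be the cone generated by $P_k-x$. The terms of $g$ with index at least $k$ vanish at $x$. The sum of the earlier terms is $\theta\lambda_k$-Lipschitz. Hence $g(x+d)\le g(x)$ implies

$$\operatorname{dist}(d,\mathcal T)\le\operatorname{dist}(x+d,P_k)\le\theta\|d\|. \tag{15}$$

Let $\mathcal O$ be the orthant of vectors that vanish where $x_i=o_i$ and point weakly from $x_i$ towards $o_i$ elsewhere. Suppose that $\bar x$ precedes $x$ and first differs from it at $i$. Then $x_i\ne o_i$, and $\bar x_i-x_i$ points towards $o_i$. Moreover,

$$|\bar x_{i'}-x_{i'}|\le\theta^{i'-i}|\bar x_i-x_i|\qquad(i'>i).$$

Collecting the leading entries of these generators, we can write every $v\in\mathcal T$ as $v=v'+v''$, with $v'\in\mathcal O$ and

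$$|v''_{i'}|\le\sum_{i<i'}\theta^{i'-i}|v'_i| .$$

Young's convolution inequality gives $\|v''\|\le\frac{\theta}{1-\theta}\|v'\|$. Since $\|v'\|\le\|v\|+\|v''\|$, it follows that

$$\|v''\|\le\frac{\theta}{1-2\theta}\|v\|\le2\theta\|v\| .$$

Apply this to $v=\Pi_{\mathcal T}d$ and use (15). Every unit vector $d\in\mathcal D(g,x)$ is then within $3\theta$ of $\mathcal O$, and so

$$\|\Pi_{\mathcal D(g,x)}\xi\|\le\|\Pi_{\mathcal O}\xi\|+3\theta\|\xi\| .$$

Since $\mathbb E\|\Pi_{\mathcal O}\xi\|^2=m^\circ$, the triangle inequality in $L^2$ completes the proof. ∎

*Proof of Corollary IV.5.* The upper bound is Corollary IV.3.

For the lower bound, let $n'=\min\{n,1+\lfloor\log_{30}\rho\rfloor\}$. Take all side information signals equal to $z_1$, where $z_{1i}=30^{1-i}$ for $i\le n'$ and $z_{1i}=1$ otherwise. Let $x_i$ be uniform on $\{0,z_{1i}\}$. Assumption IV.1 holds with $R=1$. The equality case of (6), applied with two values per index, gives $m^\star=n/2$.

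On the first $n'$ entries, use the regularizer of Theorem IV.4(b) with $\theta=1/30$. Its mean threshold is at most $(0.5+0.1)^2n'=0.36n'$. On the remaining entries, impose the constraint $0\le u_i\le1$. The descent cone of the sum lies in the product of the two descent cones. Its mean threshold is thus at most

$$0.36n'+\frac{n-n'}2=\frac n2-0.14n' .$$

This proves the lower bound, and shows that $G(n,\rho_n)=o(n)$ forces $\log\rho_n=o(n)$. Conversely, if $\log\rho_n=o(n)$, then Theorem IV.2 with $B=0$ gives $\limsup_n G(n,\rho_n)/n\le\varepsilon$ for every fixed $\varepsilon\in(0,1/2]$. ∎
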